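# Cost-Independent Polarization under Monopsonistic Lobbying with Many Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shum's model of monopsonistic lobbying, two politicians choose the platforms $(\tfrac14,\tfrac34)$ under every strictly increasing cost function. This paper asks when such a cost-independent equilibrium survives with several issues and Euclidean distance. For benefactors uniform on a box, we show that one exists if and only if some issue is at least twice as wide as each of the others. The threshold does not depend on the number of issues. For independent issues with log-concave densities of bounded support, any such equilibrium divides the politicians on a single, uniformly distributed issue.

**Highlights**

- On a uniform box, cost-independence holds exactly when the two largest sides have a ratio of at least two.
- The politicians then take the quartiles of the widest issue and agree on all others.
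- The dividing issue may carry an arbitrarily small share of benefactor disagreement.
- No uniform ellipse has a cost-independent equilibrium, however elongated it is.

**Keywords:** Polarization, Lobbying, Multidimensional competition, Robustness, Spatial price discrimination

## 1. Introduction

Predictions of spatial competition usually depend on how costs vary with distance (d'Aspremont et al., 1979). The lobbying model of Shum (2025) is an exception. With benefactors uniform on an interval, two politicians settle at the quartiles under every strictly increasing cost. This property is valuable because the cost of backing a distant policy is hard to observe. Lobbying, however, concerns many issues at once, and we ask when the property survives in that setting.

For a given cost function, much is known. Shum's payoffs coincide with duopoly profits under spatial price discrimination, where locations that minimize total cost form an equilibrium (Hurter and Lederer, 1985; Lederer and Hurter, 1986). Differentiation along a single dimension arises under mill pricing (Tabuchi, 1994; Irmen and Thisse, 1998). In electoral competition, Bonomi (2026) links the partisan divide to a leading principal component. These last three papers assume quadratic costs in several dimensions. Recent exact results on optimal placement also concern squared distance (Gou and Long, 2026; Luo and Xie, 2026).

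Results covering all costs at once come from geometry. Anderson (1955) treats a single center in a symmetric body. A center that is stationary under all costs obeys the balance law of Magnanini and Sakaguchi (1997), studied further by Sakata (2016), and we use this law for our necessary conditions. The moment theorem of Fejes Tóth (1953) allows several centers but is planar. Our question requires ruling out every deviation, for two competing centers, in every dimension.

We give an exact answer for benefactors uniform on a box. A cost-independent equilibrium exists precisely when one issue is at least twice as wide as each other issue. The other issues count one at a time, and their combined width is irrelevant. We also show that, among independent log-concave issues with bounded support, cost-independence forces Shum's configuration on one issue and agreement on the rest.

## 2. Model

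There are $d$ issues. Benefactors have a density $f$ whose support is a compact convex set $K\subset\mathbb R^d$. Two politicians simultaneously choose platforms $x_1,x_2\in K$. Backing policy $b$ costs politician $i$ the amount $c(|x_i-b|)$, where $|\cdot|$ is the Euclidean norm and $c:[0,\infty)\to\mathbb R$ is strictly increasing.

As in Shum (2025), each benefactor pays both politicians the larger of their two costs. Writing $[t]_+=\max\{t,0\}$, the expected rent of politician $i$ is

$$U(x_i,x_j)=\int_K\big[c(|x_j-b|)-c(|x_i-b|)\big]_+f(b)\,db. \tag{1}$$

We call $(x_1,x_2)$ a *robust equilibrium* if it is a Nash equilibrium for every strictly increasing $c$.

In the leading case, $f$ is uniform on a box with sides $L_1,\dots,L_d$. Equivalently, benefactors are uniform on the unit cube, and differences on issue $k$ are scaled by a salience weight $L_k$.

## 3. Results

### 3.1. Benchmark

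Suppose first that the wage is fixed, so that each politician minimizes her expected cost. Among balls of a given radius, the one at the center of a box covers the most volume (Anderson, 1955). With uniform benefactors the center is therefore optimal for every cost and every box. Any restriction on the shape of the box must come from the monopsony wage.

### 3.2. Payoff Intuition

Let $B(x,r)$ be the open ball of radius $r$ about $x$, and define

$$V_r(x,x_j)=\int_{B(x,r)\setminus B(x_j,r)}f(b)\,db.$$

This is the mass of benefactors within reach $r$ of platform $x$ but out of the rival's reach. Since spheres have mass zero, Fubini's theorem gives

$$U(x,x_j)=\int_0^\infty V_r(x,x_j)\,dc(r). \tag{2}$$

The function $V_r$ is bounded and continuous in $r$, and $dc$ can be concentrated near any radius. Hence *a profile is robust if and only if each $x_i$ maximizes $V_r(\cdot,x_j)$ for every $r>0$.*

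Place the politicians at the quartiles of issue 1. Once $r$ exceeds $L_1/4$, their balls overlap, and a sideways step on issue $k$ reduces the overlap. That step is free unless the ball already reaches the ends of issue $k$, which requires $L_k/2\le L_1/4$. This explains the factor two.

The converse is the main difficulty. A deviation spread over many issues can be long while bringing the politician only slightly closer to any one boundary.

### 3.3. Equilibrium

**Theorem 1.** *Let $d\ge2$, and let benefactors be uniform on $\prod_{k=1}^d[0,L_k]$, where $L_1\ge\dots\ge L_d>0$. A robust equilibrium exists if and only if*

$$L_1\ge 2L_2.$$

*In that case the only robust equilibrium, up to relabeling, is*

$$x_1^*=\Big(\tfrac{L_1}4,\tfrac{L_2}2,\dots,\tfrac{L_d}2\Big),\qquad x_2^*=\Big(\tfrac{3L_1}4,\tfrac{L_2}2,\dots,\tfrac{L_d}2\Big),$$

*and it is a strict equilibrium for every strictly increasing cost.*

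Appendix A gives the proof. Two equally wide leading issues are enough to destroy cost-independence. On the other hand, if $L_1=2L_2=\dots=2L_d$, the first issue carries only a share $4/(d+3)$ of the variance of benefactor ideology. It still supports polarization under every cost.

The next result shows that the form of this equilibrium is forced in a wider class.

**Theorem 2.** *Let $d\ge1$ and $f(b)=\prod_kf_k(b_k)$, where each $f_k$ is a log-concave density with bounded support.*

*(a) In any robust equilibrium the platforms differ on exactly one issue. On that issue benefactors are uniform and the platforms are the quartiles. On every other issue benefactors are symmetric about the common platform.*

*(b) Conversely, such a profile is robust if the support of the dividing issue is at least twice as long as that of each other issue.*

The proof is in Appendix B. With $d=1$, the uniform density is thus the only log-concave density of bounded support that has a robust equilibrium. Without independence, a dominant issue need not suffice, as Appendix C shows.

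**Proposition 1.** *If benefactors are uniform on a planar ellipse, there is no robust equilibrium.*

## 4. Discussion

Theorem 1 identifies the one profile that is an equilibrium for all costs. It does not exclude further equilibria for a particular cost, and we have not shown that this profile always minimizes total cost. The width condition in Theorem 2(b) is sharp for uniform marginals. The exact condition for other marginals remains open, as does the classification of general convex ideology spaces.

## Appendix A. Proof of Theorem 1

We begin with a one-variable inequality.

**Lemma 1.** *Let $0<\eta<h\le1$, $\sigma>0$, $S>0$ and $Z\in\mathbb R$. Put*

$$\ell_s(t)=\sqrt{\big[1+\eta^2-t^2+2s(Z+\sigma t)-s^2\big]_+}.$$

*Then*

$$N:=\int_0^S\big(\ell_s(\eta)-\ell_s(-\eta)-\ell_s(h)+\ell_s(-h)\big)\,ds\ \le\ \sigma\int_{-\eta}^{\eta}\Big[\frac{3-\ell_0(t)}2-\ell_S(t)\Big]_+dt.$$

*Proof.* Define

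$$q_s(t)=1+2s(Z+\sigma t)-s^2,\qquad v(t)=\sqrt{[q_S(t)]_+},\qquad \delta(v)=\frac{[1-\eta^2-v]_+}{(1+\eta)^2}.$$

We prove that

$$\frac N\sigma\ \le\ \int_{-\eta}^\eta\delta(v(t))\,dt\ \le\ \int_{-\eta}^{\eta}\Big[\frac{3-\ell_0}2-\ell_S\Big]_+dt. \tag{A.1}$$

**First inequality.** We may assume $2S\sigma\le h+\eta$. Indeed, $\ell_s(t)$ is nonincreasing in $|t-s\sigma|$, so the integrand of $N$ is nonpositive once $2s\sigma>h+\eta$. Also, $q_s$ is concave in $s$ with $q_0=1$. Thus $\min\{q_s,1\}$ is nonincreasing in $s\ge0$, and the middle term of (A.1) is nondecreasing in $S$.

For $A>0$ and $p\in\mathbb R$, let

$$g(A,p)=\int\frac{s\,ds}{\sqrt{A+2sp-s^2}},$$

integrated over those $s\in(0,S)$ at which the radicand is positive. Let $g_\infty$ be the same integral without the restriction $s<S$. Direct integration gives

$$g_\infty(A,p)=\sqrt A\,\gamma\big(p/\sqrt A\big),\qquad \gamma(p)=1+p\big(\tfrac\pi2+\arctan p\big).$$

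The function $\gamma$ is positive. It is convex and increasing because $\gamma''(p)=2/(1+p^2)^2$ and $\gamma'(-\infty)=0$.

Now fix $A=1+\eta^2-h^2\in[\eta^2,1)$. By the fundamental theorem of calculus and Tonelli's theorem,

$$\frac N\sigma=\int_{-\eta}^\eta g(1,Z+\sigma t)\,dt-\int_{-h}^hg(A,Z+\sigma t)\,dt.$$

Let $\lambda=h-\eta$. The radicand in $g(A,Z+\sigma(t+\lambda))$ equals

$$q_s(t)-\lambda(h+\eta-2s\sigma),$$

which is at most $q_s(t)$ for $s\le S$. Its value at $s=S$ increases with $t$. Choose $t_1\in[-\eta,\eta]$ so that this value is negative on $(-\eta,t_1)$ and positive on $(t_1,\eta)$.

For $t\in(t_1,\eta)$, concavity makes the radicand positive for all $s\in[0,S]$. Hence $g(1,Z+\sigma t)\le g(A,Z+\sigma(t+\lambda))$, and these parts of the two integrals can be dropped. If $t_1=-\eta$, this gives $N\le0$, which suffices. Otherwise $g(A,Z+\sigma t)=g_\infty(A,Z+\sigma t)$ for $t<t_1+\lambda$, and

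$$\frac N\sigma\le\int_{-\eta}^{t_1}g(1,Z+\sigma t)\,dt-\int_{-\eta-\lambda}^{t_1+\lambda}g_\infty(A,Z+\sigma t)\,dt.$$

These intervals have the same midpoint, and the second is at least $h/\eta$ times as long as the first. A convex function has a weakly larger mean on the longer interval. Moreover $h\sqrt A\ge\eta$, since

$$h^2A-\eta^2=(1-h^2)(h^2-\eta^2)\ge0.$$

Writing $p=Z+\sigma t$, we obtain

$$\frac N\sigma\le\int_{-\eta}^{t_1}\Big(g(1,p)-\gamma\big(p/\sqrt A\big)\Big)\,dt. \tag{A.2}$$

It remains to bound this integrand by $\delta(v(t))$. If $p\ge0$, it is nonpositive, because $g(1,p)\le\gamma(p)\le\gamma(p/\sqrt A)$.

If $p<0$, the substitution $\omega=\sqrt{q_s(t)}$ gives

$$g(1,p)=\int_v^1\frac{s}{s+|p|}\,d\omega.$$

The new integrand decreases in $\omega$, and its integral over $[0,1]$ is $\gamma(p)$. Therefore $g(1,p)\le(1-v)\gamma(p)$. We also have $\gamma(p/\sqrt A)\ge\gamma(p/\eta)$ and, for negative $p$,

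$$\gamma(p)=1-|p|\arctan\frac1{|p|}=\int_0^1\frac{du}{1+p^2/u^2}.$$

So the integrand of (A.2) is at most the supremum over $X>0$ of

$$\frac{1-v}{1+X}-\frac{\eta^2}{\eta^2+X}.$$

This expression is affine and decreasing in $v$, and negative at $v=1-\eta^2$. At $v=0$ it equals

$$\frac{(1-\eta^2)X}{(1+X)(\eta^2+X)}\le\frac{1-\eta^2}{(1+\eta)^2}.$$

It is therefore at most $\delta(v)$, as required.

**Second inequality.** Put $m=m(t)=\eta^2-t^2$. On $(-\eta,\eta)$ we have $\ell_0\le1+m/2$ and $\ell_S\le\sqrt{v^2+m}$, so

$$\frac{3-\ell_0}2-\ell_S\ \ge\ \psi(m,v):=1-\frac m4-\sqrt{v^2+m}.$$

The function $\psi$ is convex in $m$, concave in $v$, and decreasing in both. Since $v(t)$ is nondecreasing, $\delta(v(t))$ is positive exactly on an initial subinterval $I$ of $(-\eta,\eta)$, where $v<1-\eta^2$. We must show that $\int_I\delta\le\int_I[\psi]_+$.

*Case A: $\eta\le0.9$.* Let $m_*=3\eta^2/4$. By convexity,

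$$\psi(m,v)\ge\psi(m_*,v)+\Big(\frac14+\frac1{2\sqrt{v^2+m_*}}\Big)(m_*-m).$$

The coefficient of $m_*-m$ is positive and nonincreasing in $t$, and

$$\int_{-\eta}^t\big(m_*-m(u)\big)\,du=\frac{(t+\eta)(2t-\eta)^2}{12}\ge0.$$

By the second mean value theorem, the last term in the convexity bound has a nonnegative integral over $I$.

It thus suffices to show $\psi(m_*,v)\ge\delta(v)$ on $[0,1-\eta^2]$. By concavity we need only check the endpoints. At $v=0$ the inequality reads

$$\frac{3\eta}{16}+\frac{\sqrt3}2\le\frac2{1+\eta}.$$

The left side is below $1.04$ and the right side is above $1.05$. At $v=1-\eta^2$, the bound $\eta^2\le7/8$ gives

$$v^2+m_*=1-\tfrac54\eta^2+\eta^4\le1-\tfrac38\eta^2\le\big(1-\tfrac{m_*}4\big)^2,$$

so $\psi(m_*,v)\ge0$.

*Case B: $\eta>0.9$.* On $I$ we have $v<0.19$ and $\delta\le1/19$. The first quarter of $I$ is an initial subinterval of $(-\eta,-\eta/2)$, where $m$ increases. The mean of $m$ on that quarter is therefore at most its mean on $(-\eta,-\eta/2)$, which is $5\eta^2/12\le5/12$. By Jensen's inequality, the mean of $\psi$ on that quarter is at least

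$$\psi(5/12,\,0.19)>0.22>4/19.$$

Hence $\int_I[\psi]_+\ge|I|/19\ge\int_I\delta$. ∎

**Sufficiency.** Suppose $L_1\ge2L_2$. Translate and rescale so that

$$K=[-2,2]\times D,\qquad D=\prod_{k\ge2}[-h_k,h_k],\qquad h_k\le1.$$

The proposed platforms are $x_1=(-1,0)$ and $x_2=(1,0)$. By (2) and symmetry, it suffices to prove

$$V_r(x,x_2)\le V_r(x_1,x_2)\qquad\text{for all }x\in\mathbb R^d\text{ and }r>0. \tag{A.3}$$

Write $x=(\xi,S\theta)$, where $S\ge0$ and $\theta=(\theta_2,\dots,\theta_d)$ is a unit vector. By reflection, take all $\theta_k\ge0$. Define

$$\ell_s(y)=\sqrt{\big[r^2-|y-s\theta|^2\big]_+},\qquad E=\{y\in D:\ell_0(y)>1\}.$$

Consider the segment $[-2,2]\times\{y\}$. The ball about $x$ covers a length of at most $2\ell_S$. If $y\notin E$, the ball about $x_1$ covers a length $2\ell_0$, all of it out of the rival's reach. If $y\in E$, the length out of the rival's reach is $[3-\ell_0]_+$, and the ball about $x_1$ covers all of it. Thus (A.3) follows from

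$$\int_{D\setminus E}(\ell_S-\ell_0)\,dy\ \le\ R:=\int_E\Big[\frac{3-\ell_0}2-\ell_S\Big]_+dy. \tag{A.4}$$

This is trivial for $S=0$, so let $S>0$. The function $\ell_0$ is absolutely continuous on lines and has an integrable gradient. The left side of (A.4) therefore equals $\sum_k\theta_kT_k$, where

$$T_k=-\int_0^S\int_{D\setminus E}\partial_k\ell_s\,dy\,ds.$$

Fix $k$ with $\theta_k>0$. Write $y=(t,y')$ with $t=y_k$, and likewise $\theta=(\theta_k,\theta')$. Put $\rho=r^2-1-|y'|^2$, so that $y\in E$ exactly when $t^2<\rho$. Integrating first in $t$ gives three cases.

- If $\rho\ge h_k^2$, the line contributes nothing to $T_k$.
- If $\rho\le0$, it contributes $\int_0^S\big(\ell_s(-h_k,y')-\ell_s(h_k,y')\big)\,ds\le0$.
- If $0<\rho<h_k^2$, then $\ell_s(t,y')$ is the function in Lemma 1 with $\eta=\sqrt\rho$, $h=h_k$, $\sigma=\theta_k$ and $Z=\theta'\cdot y'$. The line contributes $N$, which is at most $\theta_k$ times its contribution to $R$.

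Hence $T_k\le\theta_kR$, and

$$\sum_k\theta_kT_k\le R\sum_k\theta_k^2=R.$$

This proves (A.4). The identity $\sum_k\theta_k^2=1$ is why the number of issues drops out.

**Strictness.** Let $r_0^2=1+\sum_kh_k^2$. The balls of radius $r_0$ about $x_1$ and $x_2$ cover $K$ up to a null set.

Let $x\ne x_1$. The mean squared distance from $x$ to the vertices of $[-2,0]\times D$ is $r_0^2+|x-x_1|^2$, so some vertex is farther than $r_0$ from $x$. Arbitrarily near that vertex are points of $K$ farther than $r_0$ from $x_2$. The balls about $x$ and $x_2$ therefore miss a set of positive volume. So (A.3) is strict for $r$ near $r_0$, and (2) gives $U(x,x_2)<U(x_1,x_2)$.

**Necessity and uniqueness.** We use Theorem 2(a), whose proof does not rely on this appendix. In a robust equilibrium the platforms are the quartiles of one issue and the midpoints of the others. Relabel that issue as the first and normalize as above, now without assuming $h_k\le1$.

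Suppose $h_k>1$ for some $k$, and let $e_1,\dots,e_d$ be the standard basis. Take $0<\varepsilon<h_k-1$ and

$$x=(-1+\varepsilon')e_1+\varepsilon e_k,$$

with $\varepsilon'>0$ so small that $|x-x_2|>2$. For $r$ slightly above $1$, the ball $B(x,r)$ misses both $B(x_2,r)$ and the facets of $K$ orthogonal to $e_1$ and $e_k$. The remaining facets cut $B(x,r)$ and $B(x_1,r)$ identically, while $B(x_1,r)$ also overlaps the rival's ball inside $K$. Thus $V_r(x,x_2)>V_r(x_1,x_2)$, contradicting robustness.

The dividing issue is therefore at least twice as wide as every other issue, which also identifies it. ∎

## Appendix B. Proof of Theorem 2

**Two necessary conditions.** These hold for any log-concave $f$ with support $K$. Let $(x_1,x_2)$ be robust.

As $r\to0$, the ratio of $V_r(x,x_j)$ to the volume of $B(x,r)$ tends to $f(x)$ at interior points $x\ne x_j$. The ratio is at most $\frac12\sup f$ at boundary points and is zero at $x=x_j$. Hence $x_1$ and $x_2$ are distinct interior maximizers of $f$.

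Let $H_i$ be the half-space of points nearer to $x_i$ than to $x_j$. For $c(t)=C(t^2)$ with $C'$ continuous and positive, the first-order condition is

$$\int_{H_i}C'(|b-x_i|^2)(b-x_i)f(b)\,db=0.$$

Letting $C'$ approach an indicator function gives the balance law

$$\int_{H_i\cap B(x_i,r)}(b-x_i)f(b)\,db=0\qquad\text{for all }r>0. \tag{B.1}$$

**Part (a).** We use the following case of the convolution theorem of Titchmarsh (1926). If $\varphi,P\in L^1(0,T)$, $P>0$, and $\int_0^\tau\varphi(u)P(\tau-u)\,du=0$ for almost all $\tau<T$, then $\varphi=0$ almost everywhere on $(0,T)$.

Rescale each $f_k$ to have maximum $1$. Then $f_k(x_{1k})=f_k(x_{2k})=1$, and $f=1$ at the midpoint of the platforms. Write $x_2-x_1=2a\nu$ with $a>0$ and $|\nu|=1$, and set

$$M(r)=\int_{B(x_1,r)}(b-x_1)f(b)\,db.$$

By (B.1), only the cap $B(x_1,r)\setminus H_1$ contributes. Let $\kappa(r)$ be its volume. Then $M(r)=0$ for $r\le a$, and $M(r)/\kappa(r)\to a\nu$ as $r\downarrow a$.

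Next put $\phi_k(t)=f_k(x_{1k}+t)-f_k(x_{1k}-t)$. By independence,

$$M_k(r)=\int_0^rt\,\phi_k(t)\,P_k(r^2-t^2)\,dt. \tag{B.2}$$

Here $P_k(u)>0$ is the integral of $\prod_{l\ne k}f_l$ over the ball of radius $\sqrt u$ about the remaining coordinates of $x_1$, with $P_k=1$ if $d=1$.

Titchmarsh's theorem, in the variable $t^2$, gives $\phi_k=0$ almost everywhere on $(0,a)$. So $f_k$ is symmetric about $x_{1k}$ within distance $a$, and likewise about $x_{2k}$. For $r>a$, (B.2) is now an integral over a cap of volume $\kappa(r)$ that shrinks to $x_1+ae_k$. Thus $M_k(r)/\kappa(r)\to a\,\phi_k(a+)$, and

$$\phi_k(a+)=\nu_k. \tag{B.3}$$

Choose $k$ with $\nu_k\ne0$, and reflect so that $\nu_k>0$. Then $\phi_k$ jumps upward at $a$. The density $f_k$ is nonincreasing to the right of $x_{1k}$, and it can jump only at an end of its support. Hence $x_{1k}-a$ is the left end. In the same way, $x_{2k}+a$ is the right end.

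Let $[\alpha,\beta]$ be the closure of $\{f_k=1\}$. If $\alpha>x_{1k}-a$, symmetry about $x_{1k}$ gives $\alpha+\beta=2x_{1k}$. Then $\beta<x_{2k}+a$, so symmetry about $x_{2k}$ gives $\alpha+\beta=2x_{2k}$, a contradiction. Thus $\alpha=x_{1k}-a$, and similarly $\beta=x_{2k}+a$.

So $f_k$ is uniform, and (B.3) yields $\nu_k=1$. The platforms differ only on issue $k$. Its support has length $4a$, and they lie at its quartiles.

Finally, $f\mathbf 1_{H_1}$ is now also a product. For $l\ne k$, the $l$-th component of (B.1) has the form (B.2) and vanishes for every $r$. Titchmarsh's theorem gives $\phi_l=0$ almost everywhere, so $f_l$ is symmetric about $x_{1l}$.

**Part (b).** Normalize the dividing issue to $[-2,2]$ and center the others at $0$. Each other marginal is symmetric, single-peaked and supported in $[-1,1]$. It is therefore a mixture of uniform densities on intervals $[-h,h]$ with $h\le1$. Hence $f$ is a mixture of uniform densities on boxes satisfying (A.3). That inequality holds for all $x\in\mathbb R^d$ and is linear in the density, so it holds for $f$. ∎

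## Appendix C. Proof of Proposition 1

Suppose $(x_1,x_2)$ is robust, and let $K_i$ be the closure of $K\cap H_i$. By (B.1), $x_i$ is the centroid of $K_i$. Moreover, $b-x_i$ integrates to zero over both $K_i\setminus B(x_i,r)$ and $B(x_i,r)\setminus K_i$.

As is usual with the balance law (see Sakata, 2016), let $r$ approach the largest and the smallest distance from $x_i$ to $\partial K_i$. It follows that neither the farthest points nor the nearest points of $\partial K_i$ can all lie strictly on one side of a line through $x_i$.

Both centroids lie on the diameter conjugate to the bisector of the platforms. That diameter is thus perpendicular to the bisector, so it is an axis of the ellipse. Choose coordinates with

$$K=\{(z,y):z^2+y^2/h^2\le1\},\qquad x_1=(z_0-a,0),\qquad x_2=(z_0+a,0),$$

where $z_0\ge0$ and $a>0$. The squared distance from $(\xi,0)$ to a point of $\partial K$ with abscissa $z$ is

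$$Q_\xi(z)=(z-\xi)^2+h^2(1-z^2).$$

If $h\ge1$, then $Q_{z_0+a}$ decreases on $[z_0,1]$. The only farthest points of $K_2$ are then its two corners, which is impossible.

So $h<1$ and $Q_\xi$ is strictly convex. The farthest points of each $K_i$ must then include both its corners and its tip, giving

$$(1+z_0-a)^2=(1-z_0-a)^2=a^2+h^2(1-z_0^2).$$

Hence $z_0=0$ and $h^2=1-2a$.

Now $Q_a$ is minimized at $z=\frac12>a$. The nearest points of $\partial K_2$ must therefore include both the origin and the boundary points with $z=\frac12$. This requires $Q_a(\frac12)=a^2$, that is, $a=\frac25$. But the centroid of the half-ellipse has $a=\frac4{3\pi}\ne\frac25$. ∎
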